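# The Fragile Bit: Exact Laws for When Two Signed-Zero Ternary Runs Disagree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed-Zero Ternary (SZT) training is deterministic, so identical runs agree bit for bit. We ask how close two runs must be for their signed zeros to agree, and we answer with exact formulas. In any network with smooth gradient noise, an initial error $\delta$ leaves a sign correlation of $(1-\delta s)e^{-\delta s}$ at an explicit clock time $s$, up to an error that is uniform in $s$. For centered i.i.d. gradients, if a weight needs about $n$ steps to leave the dead zone, a relative error of order $1/n$ can change its next value from $+1$ to $-1$. Round-off errors give a correlation equal to the Laplace transform of a Bessel area. The SZT update is also the Euler scheme for Tanaka's equation. We find the limit of its two-point motion, which is not Markov and so belongs to none of the stochastic flows solving that equation.

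## 1 Introduction

Balanced ternary (BT) quantization maps a latent weight to $\{-1,0,+1\}$, with value $0$ on the dead zone $[-\Delta,\Delta]$. Uhlmann's Signed-Zero Ternary scheme [1] uses the spare two-bit code to store the sign of a weight in that zone. The sign is ignored in the forward pass and multiplies the gradient in the backward pass.

We determine the joint law of the stored signs in two runs that see the same data but differ slightly. The two magnitudes stay close, while the signs decorrelate according to laws that do not depend on the shape of the gradient noise.

### 1.1 Motivation: why nearly identical runs matter

A main advantage claimed for SZT over stochastic rounding is reproducibility, and [1] shows that identical inputs give identical trajectories. In practice a checkpoint is rounded, or a sum is evaluated in a different order. Whether determinism still helps then depends on how much error the stored sign can tolerate.

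### 1.2 Related work

Tanaka's equation $dW=-\operatorname{sgn}(W)\,dB$ has no strong solution, because $B$ determines $|W|$ but not its sign. Le Jan and Raimond [2] classified the stochastic flows that solve it. At one extreme is a coalescing flow of maps. At the other is the Wiener flow, in which two solutions choose their signs independently on every excursion.

Hajri [3] obtained both extremes as limits of lattice models with auxiliary random signs. Warren [4], following Tsirelson, studied the recursion used here with $\pm1$ steps. He showed that its sign decorrelates under any fixed level of noise, and computed the limit when only some time intervals are perturbed. These are the closest results we know. We treat steps with a density, locate the critical size of a vanishing perturbation, and solve the critical window. Beyond that window we find a limit outside the classification of [2].

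Selection of a solution by the Euler scheme has recently been studied for one trajectory of a different, degenerate equation [5]. Measuring reproducibility against inexact initialization and inexact gradients follows Ahn et al. [6].

We borrow three tools:

- The ladder embedding, invariant law and contractivity of reflected random walk are due to Feller, Knight, Leguesdron, Benda, and Peigné and Woess. They are reviewed in [7].
- Limit laws for visits to shrinking sets, involving Brownian local time, appear in [8, 9]. Lemma C.2 is a result of this type, proved in the joint form we need.
- The sign that alternates at the points of a Poisson process of intensity $ds/s$, and its uniform occupation law, occur in the coin-turning model [10].

Section 2 reduces two runs to a folding rule. Section 3 states the results, which are proved in the appendices. Section 4 discusses their meaning and limits.

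**Scope of analysis.** We follow one weight, updated by plain SGD with fixed $\Delta$, until it first leaves the dead zone. Gradient noise is assumed to have a density. From [1] we use only the definition of the algorithm.

## 2 One Run vs. Two Runs

### 2.1 The dead-zone recursion

While the tracked weight is in the dead zone, it decodes to $0$. Let $g_k$ be its upstream gradient at step $k$ in the network where it is pinned to $0$. The other parameters may be trained by any rule that sees this weight only through its decoded value. The sequence $(g_k)$ is then the same for both runs, which obey

$$w_k=w_{k-1}-\alpha\operatorname{sgn}(w_{k-1})\,g_k,\qquad
w'_k=w'_{k-1}-\alpha\operatorname{sgn}(w'_{k-1})\,(g_k+\varepsilon\zeta_k).\tag{1}$$

Here $\alpha$ is the learning rate and $\operatorname{sgn}(0)=1$. The $\zeta_k$ are i.i.d. standard normal variables, independent of $(g_k)$, that model round-off in this coordinate.

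We study (1) for all $k$. It agrees with SZT training up to and including each run's first exit from the dead zone. For centered i.i.d. Gaussian $g_k$ and $\varepsilon=0$, it is the Euler scheme for Tanaka's equation.

### 2.2 The folding rule

Define the relative sign and the gap by

$$\theta_k=\operatorname{sgn}(w_k)\operatorname{sgn}(w'_k),\qquad d_k=\theta_kw'_k-w_k .$$

Thus $|d_k|=\big||w'_k|-|w_k|\big|$.

**Lemma 2.1 (Folding).** Suppose $w_k,w'_k\ne0$. Put $z=-w_k$ and $d=d_{k-1}-\alpha\varepsilon\operatorname{sgn}(w_{k-1})\zeta_k$. Then

$$(d_k,\theta_k)=\begin{cases}(2z-d,\,-\theta_{k-1})&\text{if $z$ lies strictly between $0$ and $d$,}\\(d,\,\theta_{k-1})&\text{otherwise.}\end{cases}$$

*Proof.* By (1), $\theta_{k-1}w'_k=w_k+d$. So the relative sign changes exactly when $w_k$ and $w_k+d$ have opposite signs. In that case $d_k=-(w_k+d)-w_k$. ∎

The second run is therefore controlled by the very close visits of the first run to zero. In the limit these visits are Poisson.

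**Definition 2.2 (Fold process).** Fix $c\in\mathbb R$, $\nu\ge0$ and a continuous nondecreasing clock $L$ with $L_0=0$. Take a Brownian motion $\beta$ and an independent Poisson process on $(0,\infty)\times\mathbb R$ with intensity $dL_t\,dz$. Start from $(G_0,\Theta_0)=(c,1)$ and let $dG=\nu\,d\beta$ between folds. At each point $(t,z)$ with $z$ strictly between $0$ and $G_{t-}$, set $G_t=2z-G_{t-}$ and reverse $\Theta$.

By symmetry, the law of $\Theta$ is the same for $c$ and $-c$.

## 3 Analytical Results

**Assumption 1 (Any network, smooth noise).** Given the past $\mathcal F_{k-1}$, the step $\alpha g_k$ has a positive density $f_k$, and $\log f_k$ is $K$-Lipschitz.

This allows Laplace, logistic or Student noise whose location and scale depend arbitrarily on the past, provided the scale is bounded below. The length $1/K$ is comparable to the smallest noise scale of one step. Only Theorem 3.1 uses this assumption.

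**Assumption 2 (I.i.d. gradients).** The $g_k$ are i.i.d. with mean $\mu$ and a continuous density $f$ such that $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}f<\infty$. One of the following holds:

- *Balanced case:* $\mu=0$ and the variance $\sigma^2$ is finite.
- *Trapped case:* $0<\mu<\infty$, so the sign rule pulls the weight toward zero from both sides.

All the other results use Assumption 2, which includes Gaussian noise. We omit $\mu<0$, where the weight changes sign only finitely often.

### 3.1 A correlation law for arbitrary networks

Define a clock from the first run alone:

$$\Lambda_k=\sum_{j\le k}f_j(|w_{j-1}|),\qquad T(s)=\max\{k:\Lambda_k\le s\}.$$

Its $j$-th term is the conditional density of $w_j$ at zero.

**Theorem 3.1 (Universal correlation).** Under Assumption 1, let $\varepsilon=0$ and let $w_0,w'_0$ have the same sign and distance $\delta$. For every $s\geq 0$ such that $T(s)$ is almost surely finite,

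$$\boxed{\ \Big|\,\mathbb E\,\theta_{T(s)}-(1-\delta s)e^{-\delta s}\Big|\le16K\delta .\ }$$

The function $(1-\delta s)e^{-\delta s}$ becomes negative. At $s=2/\delta$, the signs differ with probability at least $\frac12(1+e^{-2})-8K\delta$, where $\frac12(1+e^{-2})\approx0.568$. For small $\delta$, two almost identical runs then agree less often than two independent coins.

### 3.2 The critical window

Let $S_k=g_1+\dots+g_k$, and let $h$ be the mean of the first positive value of $S$. It is finite under Assumption 2, and $h=\sigma/\sqrt2$ when $f$ is symmetric [11, Chs. XII and XVIII]. For a time scale $n\to\infty$, put

$$a_n=\begin{cases}\sigma\sqrt n&\text{(balanced)}\\ \mu n&\text{(trapped),}\end{cases}\qquad m_n=\frac{a_n}{2h^2},\qquad W^n_t=\frac{w_{\lfloor nt\rfloor}}{\alpha a_n},$$

and define $W'^n$ in the same way. The quantities $\alpha,\varepsilon,w_0,w'_0$ may depend on $n$. The sizes of the two perturbations are measured by

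$$c_n=m_n|d_0|/\alpha,\qquad \nu_n=\varepsilon\,m_n\sqrt n .$$

Suppose $W^n_0\to x$. In the balanced case, let $W$ be Brownian motion from $x$ and let $B=-\int\operatorname{sgn}(W)\,dW$. In the trapped case, let $W_t=\operatorname{sgn}(x)(|x|-t)^+$ and $B_t=t$. In both cases put

$$\bar B_t=\max_{s\le t}B_s,\qquad L_t=(\bar B_t-|x|)^+ .$$

In the balanced case, $L$ is the local time of $W$ at zero. Convergence of paths is in the Skorokhod topology.

**Theorem 3.2 (Scaling limit).** Suppose $\theta_0=1$, $c_n\to c<\infty$ and $\nu_n\to\nu<\infty$. Then

$$(W^n,\theta_{\lfloor n\cdot\rfloor})\Rightarrow(W,\Theta),$$

where, given $W$, the sign $\Theta$ is that of the fold process with parameters $(c,\nu,L)$. Moreover, $|W'^n|-|W^n|\to0$ locally uniformly in probability.

**Theorem 3.3 (Exact correlation).** For every fixed clock $L$,

$$\boxed{\ \mathbb E\,\Theta_t=\frac{\partial}{\partial c}\,\mathbb E\Big[(c+\nu\beta_t)\exp\Big(-\int_0^t|c+\nu\beta_s|\,dL_s\Big)\Big].\ }\tag{2}$$

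For an initial error alone ($\nu=0$, $c\ge0$), this equals $(1-cL_t)e^{-cL_t}$. For round-off alone ($c=0$), it equals

$$\mathbb E\exp\Big(-\nu\int_0^tR_s\,dL_s\Big),\tag{3}$$

where $R$ is a three-dimensional Bessel process from $0$.

### 3.3 Beyond the window: a limit that is not Markov

Let $\Theta^\infty(s)$, $s>0$, be a sign that reverses at the points of a Poisson process of intensity $ds/s$, with $\Theta^\infty(1)$ an independent fair sign. Take this process independent of $W$.

**Theorem 3.4 (Two-point limit).** Let $\varepsilon=0$ and $|w_0|\le|w'_0|$. Suppose $W^n_0\to x$, $W'^n_0\to x'$ and $c_n\to\infty$. Put $\ell_t=(\bar B_t-|x'|)^+$.

1. In the balanced case, $(W^n,W'^n)\Rightarrow(W,W')$, where
$$W'_t=\begin{cases}\operatorname{sgn}(x')\,(|x'|-B_t)&\text{if }\ell_t=0,\\ \Theta^\infty(\ell_t)\,W_t&\text{if }\ell_t>0.\end{cases}$$
2. In the trapped case with $x=x'=0$, $\theta_{\lfloor n\cdot\rfloor}\Rightarrow\Theta^\infty$ on compact subintervals of $(0,\infty)$.

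Part 1 includes the Euler scheme for Tanaka's equation from any two fixed points of different modulus.

**Corollary 3.5 (Aging).**

1. The pair $(W,W')$ in Theorem 3.4(1) is not Markov. In particular, it is not the two-point motion of any stochastic flow of maps or kernels.
2. In the trapped case, fix $\alpha$ and $|w_0|\ne|w'_0|$, and let $\varepsilon=0$. The fraction of the first $n$ steps at which the signs agree converges in law to the uniform distribution on $[0,1]$.

### 3.4 Consequences for training

Let $q,q'\in\{-1,+1\}$ be the first nonzero decoded values in the two runs. In the balanced case the time scale for leaving the dead zone is $n=(\Delta/\alpha\sigma)^2$. With this choice,

$$c_n=\frac{\delta\Delta}{2h^2\alpha^2},\qquad \nu_n=\frac{\varepsilon\Delta^2}{2h^2\sigma\alpha^2},$$

where $\delta=|d_0|$. For symmetric noise these are simply $n\delta/\Delta$ and $n\varepsilon/\sigma$.

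**Corollary 3.6 (Opposite forward weights).** In the balanced case, let $\alpha\to0$. Suppose $0\le w_0\le w'_0=w_0+\delta$, with $w_0/\Delta\to x\in[0,1)$ and $\delta\to0$. If $\varepsilon=0$ and $c_n\to c\in[0,\infty]$, then

$$\boxed{\ \Pr(q\ne q')\to\frac{1-x}{2}\left(1-\frac1{(1+c)^2}\right).\ }$$

If instead $\delta=0$ and $\nu_n\to\nu<\infty$, the limit is $\frac12-\frac12\mathbb E\exp(-\nu\int_0^\tau R\,dL)$. Here $\tau$ is the exit time of $W$ from $(-1,1)$, and $R$ is independent of $W$.

**Corollary 3.7 (Airy decay under round-off).** In the trapped case, fix $w_0/\alpha=w'_0/\alpha$. Let $\varepsilon\to0$ and $n=(2h^2/\mu\varepsilon)^{2/3}$. Then

$$\mathbb E\,\theta_{\lfloor nt\rfloor}\to\mathbb E\exp\Big(-\int_0^tR_s\,ds\Big).$$

The limit lies between two positive constant multiples of $\exp(-2^{-1/3}\omega t)$, where $-\omega=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.

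## 4 Discussion

### 4.1 Determinism vs. stability

Under BT with the identity straight-through estimator, two runs differ only by $\delta$ and their accumulated round-off. In the setting of Corollary 3.6, Donsker's theorem then gives $\Pr(q\ne q')\to0$ whenever $\delta\to0$ and $\varepsilon\to0$. SZT reduces the tolerable error by a factor of order $n$.

For example, take symmetric noise, $w_0=0$ and $\alpha\sigma=10^{-3}\Delta$. An initial error of $10^{-6}\Delta$ corresponds to $c=1$, where the limiting probability of opposite forward weights is $3/8$. The two loss curves are identical until the first exit, so they give no warning.

### 4.2 Open questions

We make no claim about the final loss, or about the two networks after their decoded weights first differ. Momentum, weight decay and atomic gradient laws are also not covered. Momentum changes the mechanism, since one disagreement in sign already separates the two momentum buffers, and Lemma 2.1 no longer applies.

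## 5 Conclusion

Two SZT runs are related by a folding rule whose limit can be solved exactly. It gives:

- the correlation $(1-\delta s)e^{-\delta s}$ in any network with smooth noise (Theorem 3.1);
- a Bessel formula for round-off, with an Airy decay rate (Theorem 3.3, Corollary 3.7);
- a non-Markov two-point limit for the Euler scheme of Tanaka's equation (Theorem 3.4);
- a sharp threshold for reproducing the next forward value (Corollary 3.6).

## Appendix A: Proof of Theorem 3.1

Put $\rho(y)=(1-y)e^{-y}$. On $[0,\infty)$ we have $|\rho|\le1$, $|\rho'|\le2$ and $|\rho''|\le3$. We may assume $K\delta\le1$, since otherwise the claim is trivial.

Write $D_k=|d_k|\le\delta$ and $\lambda_k=f_k(|w_{k-1}|)$. Since $1=\int f_k\ge\lambda_k\int e^{-K|y|}dy$, we have $\lambda_k\le K/2$. The event $\{k\le T(s)\}=\{\Lambda_k\le s\}$ belongs to $\mathcal F_{k-1}$. On this event define

$$M_k=\theta_k\,\rho\big(D_k(s-\Lambda_k)\big).$$

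Fix such a $k\geq1$, and abbreviate $D=D_{k-1}$, $\lambda=\lambda_k$ and $r=s-\Lambda_k$. By Lemma 2.1, a fold at distance $z\in(0,D)$ from zero produces the new gap $|D-2z|$. Its conditional density $p(z)$ is one of $f_k(|w_{k-1}|\pm z)$. Hence

$$|p(z)-\lambda|\le2K\lambda z,\qquad p(z)\ge\lambda/e .$$

The conditional drift of $M$ is given by

$$\theta_{k-1}\mathbb E[M_k-M_{k-1}\mid\mathcal F_{k-1}]=\rho(Dr)-\rho(Dr+D\lambda)-\int_0^Dp(z)\big[\rho(Dr)+\rho(|D-2z|r)\big]dz .$$

If $p$ is replaced by $\lambda$, the integral becomes

$$\lambda D\,[\rho(Dr)+e^{-Dr}]=-\lambda D\rho'(Dr).$$

This cancels the first-order Taylor term of $\rho(Dr)-\rho(Dr+D\lambda)$. The replacement costs at most $2K\lambda D^2$, and the Taylor remainder is at most $\frac32\lambda^2D^2\le\frac34K\lambda D^2$. So the drift has absolute value at most $\frac{11}4K\lambda D^2$.

These errors are summable because folds shrink the gap:

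$$\mathbb E[D_{k-1}-D_k\mid\mathcal F_{k-1}]=\int_0^Dp(z)\,(D-|D-2z|)\,dz\ge\frac{\lambda D^2}{2e}.$$

Therefore $\mathbb E\sum_k\lambda_kD_{k-1}^2\le2e\delta$. Summing the drifts and using bounded convergence gives

$$|\mathbb EM_{T(s)}-\rho(\delta s)|\le\tfrac{11}2eK\delta\le15K\delta .$$

Finally, $0\le s-\Lambda_{T(s)}\le K/2$, so $|M_{T(s)}-\theta_{T(s)}|\le K\delta$. ∎

## Appendix B: The Fold Process

### B.1 Existence and continuity

Until $|G|$ reaches $A$, only the finitely many Poisson points in $[0,t]\times[-A,A]$ matter on $[0,t]$. Folds do not increase $|G|$, so $G_s^2-\nu^2s$ is a supermartingale up to that time. The probability of reaching $A$ by time $t$ is thus at most $(c^2+\nu^2t)/A^2$, and the process is well defined.

The same rule defines $(G,\Theta)$ from a driving path $b$, in place of $c+\nu\beta$, and a point set $P$. At a jump of $b$, we apply the jump before any fold.

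**Lemma B.1.** For almost every $(b,P)$ in Definition 2.2, the following holds. If $b^n\to b$ locally uniformly and $P^n\to P$ vaguely, then $(G^n,\Theta^n)\to(G,\Theta)$.

*Proof.* Fix $t$ and an integer $A>\sup_{[0,t]}|G|$. Almost surely the points $(s,z)$ of $P$ in $[0,t]\times[-A,A]$ are interior, have distinct times, and satisfy $z\notin\{0,G_{s-}\}$. Each fold decision is therefore a strict inequality. By induction over these finitely many points, the approximations eventually make the same decisions, and their gaps converge. ∎

### B.2 Records

**Lemma B.2.** Let $\nu=0$, $c>0$ and $L_s=s$.

1. For every bounded even function $u$,
$$\mathbb E[\Theta_s\,u(G_s)]=e^{-sc}u(c)-se^{-sc}\int_0^cu(y)\,dy .$$
2. On $[\eta,\infty)$, the laws of $\Theta$ and of $-\Theta$ are each within total variation distance $(1+c\eta)e^{-c\eta}$ of the law of $\Theta^\infty$.

*Proof.* The process $|G|$ jumps at rate $|G|$ to a uniform point of $(0,|G|)$. We can therefore realize it as the running minimum, started at $c$, of the heights of a unit Poisson process on $(0,\infty)\times(0,c)$. The sign reverses at each new minimum.

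Suppose at least two points have arrived by time $s$. Exchanging the heights of the first two preserves the law, the minimum at time $s$ and all later points. It changes the number of records by exactly one. On this event, $\Theta_s$ is thus a fair sign, independent of $|G_s|$ and of the later points. Only the cases of no point and one point contribute to the expectation, and they give part 1.

For part 2, extend the Poisson process to $(0,\infty)^2$. Its record times form a Poisson process of intensity $ds/s$ [12]. If at least two points lie in $(0,\eta]\times(0,c)$, the reversals after $\eta$ are exactly these record times, and $\Theta_\eta$ is an independent fair sign. The complementary event has probability $(1+c\eta)e^{-c\eta}$. ∎

### B.3 Proof of Theorem 3.3

For a bounded even function $u$, put $Ju(c)=\int_0^cu$. Let $F_su(c)$ be the expectation in Lemma B.2(1), extended evenly in $c$. Let $\mathsf P$ be convolution with a centered Gaussian law. Then

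$$JF_su=e^{-s|c|}\,Ju,\qquad J\mathsf Pu=\mathsf PJu .\tag{4}$$

In each identity the two sides are odd and have the same derivative.

Take $t_j=jt/N$, and replace $b=c+\nu\beta$ by the step function equal to $b_{t_{j-1}}$ on $[t_{j-1},t_j)$. As a function of $c$, the mean of the resulting sign at time $t$ is

$$u_N=F_{l_1}\mathsf PF_{l_2}\mathsf P\cdots F_{l_N}\mathsf P\,1 ,$$

where $l_j=L_{t_j}-L_{t_{j-1}}$ and $\mathsf P$ has variance $\nu^2t/N$. Since $J1(c)=c$, repeated use of (4) gives

$$Ju_N(c)=\mathbb E\Big[b_t\exp\Big(-\sum_j|b_{t_{j-1}}|\,l_j\Big)\Big].$$

Almost surely there is no fold at time $t$. So by Lemma B.1, $u_N(c)$ converges to $u(c):=\mathbb E\Theta_t$, and $u$ is continuous. Dominated convergence yields

$$Ju(c)=\mathbb E\Big[b_t\exp\Big(-\int_0^t|b_s|\,dL_s\Big)\Big].$$

Differentiating proves (2), and the case $\nu=0$ follows at once.

Now let $\nu,c>0$. Reflecting $b$ after its first zero shows that paths hitting zero before time $t$ contribute nothing to $Ju(c)$. Weighting the remaining paths by $b_t/c$ turns $b/\nu$ into a three-dimensional Bessel process $R^{c/\nu}$ started at $c/\nu$; this is the classical Doob transform. Hence

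$$\frac{Ju(c)}{c}=\mathbb E\exp\Big(-\nu\int_0^tR^{c/\nu}_s\,dL_s\Big).$$

Letting $c\downarrow0$ gives (3). ∎

## Appendix C: Close Visits to Zero

In Appendices C and D we divide the weights by $\alpha$, so that $\alpha=1$.

### C.1 Ladder structure

Let $0=T_0<T_1<\cdots$ be the strict ascending ladder times of $S$, with heights $H_i=S_{T_i}-S_{T_{i-1}}$ of mean $h$. The blocks $(g_k)_{T_{i-1}<k\le T_i}$ are i.i.d. Put $y_i=w_{T_i}$ and $r_i=|y_i|$. For $T_{i-1}\le k<T_i$ the sign of $w_k$ is constant, and

$$|w_k|=r_{i-1}+S_{T_{i-1}}-S_k\ge r_{i-1},\qquad y_i=y_{i-1}-\operatorname{sgn}(y_{i-1})H_i .\tag{5}$$

In particular, $r_i=|r_{i-1}-H_i|$. We use three facts.

**(a) Regularity.** The density of $H_1$ on the event $\{T_1>N\}$ is

$$\varphi_N(y)=\sum_{k\ge N}\mathbb E[f(y-S_k);\,T_1>k],\qquad y\ge0 .$$

By duality [11, Ch. XII], the measure $\sum_k\Pr(-S_k\in\cdot\,,T_1>k)$ is the renewal measure of the weak descending ladder heights. It therefore has bounded mass on unit intervals. Assumption 2 then makes each $\varphi_N$ continuous on $[0,\infty)$ and vanishing at infinity. Dini's theorem gives $\|\varphi_N\|_\infty\to0$. We write $\varphi=\varphi_0$ and extend it by zero to negative arguments.

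**(b) Size.** From $r-H\le|r-H|\le\max(r-H,H)$ we get

$$0\le r_i-(r_0-S_{T_i})^+\le Y_i:=\max_{j\le i}(H_j-H_{j+1}-\dots-H_i).$$

The variables $Y_i$ are tight, by time reversal and the strong law. Also $\max_{i\le N}Y_i\le\max_{i\le N}H_i=o(N)$ almost surely.

**(c) Averages.** For non-lattice $H>0$ with finite mean, the chain $(r_i)$ has invariant law $\pi(dy)=\Pr(H>y)\,dy/h$. The distance between two copies driven by the same heights tends to zero almost surely [7, Props. 2.3, 2.4, 3.3 and Lemma 3.9]. This contraction is uniform over compact sets of starting points, because $r_i$ is 1-Lipschitz in $r_0$.

It follows that for bounded uniformly continuous $\psi$,

$$\frac1N\sum_{i<N}\psi(r_i)\to\int\psi\,d\pi$$

almost surely, uniformly over such sets. Indeed, Birkhoff's theorem gives a limit for the stationary chain. By contraction, this limit depends neither on $r_0$ nor on any finite set of heights, so it is constant. For $\psi=\varphi$ it equals

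$$\frac1h\int_0^\infty\varphi(y)\Pr(H>y)\,dy=\frac1{2h}.$$

### C.2 One run

**Lemma C.1.** $(W^n,\,S_{\lfloor n\cdot\rfloor}/a_n)\Rightarrow(W,B)$.

*Proof.* The second coordinate converges by Donsker's theorem or the strong law. By (5) and (b), every joint limit satisfies

$$|W|=|x|-B+(\bar B-|x|)^+ .$$

In the trapped case this proves the claim, since the sign is constant until $S$ reaches $|w_0|$.

In the balanced case, $w$ is a martingale whose increments are the $g_k$ multiplied by predictable signs. The martingale functional central limit theorem shows that $W^n$ converges to Brownian motion. The two rescaled processes are martingales in one filtration and are bounded in $L^2$ at each time, so every joint limit is a martingale. Comparing the identity above with Tanaka's formula gives $B=-\int\operatorname{sgn}(W)\,dW$. ∎

### C.3 The Poisson limit

**Lemma C.2.** Jointly with Lemma C.1, the point set $\{(k/n,-m_nw_k):k\ge1\}$ converges vaguely to a process that, given $W$, is Poisson with intensity $dL_t\,dz$.

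*Proof.* Write $m=m_n$ and $s_i=hi/a_n$. We first show that $\Xi_n=\{(s_i,-my_i):i\ge1\}$ converges to a unit Poisson process on $(|x|,\infty)\times\mathbb R$ that is independent of $W$.

*Step 1: intensity.* For every $s$,

$$\frac1m\sum_{i:\,s_i\le s}\varphi(r_{i-1})\to(s-|x|)^+\quad\text{in probability.}\tag{6}$$

To see this, fix $\eta>0$. For $s_i\le|x|-\eta$, the $r_i$ tend to infinity uniformly by (b), so these terms contribute $o(1)$. The terms with $|s_i-|x||\le\eta$ contribute $O(\eta)$. At level $|x|+\eta$ the position is tight by (b), so (c) applies from there on. The constant is $(a_n/h)\cdot(2h)^{-1}/m=1$.

Let $u\ge0$ be continuous and supported in $[0,A]\times[-A,A]$. Put $V_i=e^{-u(s_i,-my_i)}$, and let $q_i$ be its conditional mean given the first $i-1$ blocks. By (5),

$$1-q_i=\frac1m\int\big(1-e^{-u(s_i,z)}\big)\,\varphi\big(r_{i-1}+\operatorname{sgn}(y_{i-1})z/m\big)\,dz .$$

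This is $O(1/m)$, and it vanishes for all but $O(m)$ indices.

For $i\ge1$ the density of $r_i$ is at most $2\|\varphi\|_\infty$. So the expected number of relevant indices with $r_{i-1}\le A/m$ is bounded, and they contribute $o(1)$. For the other indices, uniform continuity lets us replace the last factor by $\varphi(r_{i-1})$. Now (6) gives, in probability,

$$\prod_iq_i\to e^{-I},\qquad I=\int_{|x|}^\infty\!\int(1-e^{-u(s,z)})\,dz\,ds .$$

*Step 2: independence.* The variable $Z=\prod_i(V_i/q_i)$ has mean one and is bounded uniformly in $n$. Let $\mathbb Q$ be the law with density $Z$. For bounded continuous $\Psi$,

$$\mathbb E\Big[\Psi(W^n)\prod_iV_i\Big]=e^{-I}\,\mathbb E_{\mathbb Q}\Psi(W^n)+o(1).$$

Since $e^{-I}$ is the Poisson Laplace functional, it suffices to prove $W^n\Rightarrow W$ under $\mathbb Q$. In the trapped case this holds because $W$ is deterministic and $Z$ is bounded.

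In the balanced case, sample $\mathbb Q$ by rejection. For the $i$-th block, propose fresh blocks and accept each with probability equal to its value of $V_i$. A proposal can be rejected only if its height lies in a given interval of length $2A/m$. The expected number of rejected blocks with more than $N$ steps is therefore at most $C\|\varphi_N\|_\infty$, for every $N\ge0$ and all large $n$. By (a), the total number of steps in rejected blocks is tight.

Concatenating all proposals gives an i.i.d. gradient sequence. Multiply each proposal by minus the sign of the position reached by the previously accepted blocks. These signs are predictable, so the rescaled partial sums, started at $w_0$, converge to Brownian motion from $x$. The run under $\mathbb Q$ is obtained by deleting a tight number of increments, each $o(\sqrt n)$ on the relevant time range. It has the same limit.

*Step 3: real time.* We have $S_{T_i}/a_n-s_i\to0$ uniformly for bounded $s_i$. So a point at level $s$ is sent, in the limit, to the first time $B$ exceeds $s$. That passage time has only countably many discontinuities in $s$, which the independent Poisson levels avoid. It maps Lebesgue measure on $(|x|,\infty)$ to $dL$.

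It remains to exclude non-ladder times. By (5), such a time in block $i$ can satisfy $|w_k|\le A/m$ only if two independent events occur:

- $r_{i-1}\le A/m$, which has probability $O(1/m)$ for $i\ge2$;
- the block has a nonempty partial sum in $[-A/m,0]$, which has probability $o(1)$.

The number of blocks before time $nt$ is $O(m)$ in probability. So with probability tending to one there is no such time. ∎

### C.4 Proof of Theorem 3.2

By Lemma 2.1, the pair $(m_nd_{\lfloor nt\rfloor},\theta_{\lfloor nt\rfloor})$ is exactly the output of the fold rule for the points of Lemma C.2 and the path

$$b^n_t=m_nd_0-\varepsilon m_n\sum_{k\le nt}\operatorname{sgn}(w_{k-1})\zeta_k .$$

The summands are i.i.d. standard normal and independent of the gradients. Along any subsequence on which $d_0$ has constant sign, $b^n\Rightarrow\pm c+\nu\beta$, independently of the limits in Lemma C.2. Lemma B.1 and the continuous mapping theorem give the stated convergence. They also show that $\sup_{k\le nt}m_n|d_k|$ is tight, which proves the last assertion. ∎

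## Appendix D: Proof of Theorem 3.4

Both runs use the same ladder times. Let $r'_i=|w'_{T_i}|$ and $e_i=|r_i-r'_i|$, which is nonincreasing. Fix $\eta>0$ and put

$$j(\eta)=\lfloor(|x'|+\eta)a_n/h\rfloor,\qquad\gamma_n=m_ne_{j(\eta)} .$$

We show that at index $j(\eta)$ the pair lies in the critical window, with a gap that is large when $\eta$ is small.

*Step 1: the gap is not too small.* For each $A$, with $C$ independent of $A$ and $\eta$,

$$\limsup_n\Pr(\gamma_n\le A)\le CA\eta .\tag{7}$$

For large $n$ we have $e_0>A/m_n$. The gap can first drop to $A/m_n$ or below at index $i$ only if $H_i$ is within $A/(2m_n)$ of $(r_{i-1}+r'_{i-1})/2$.

For $s_i\le|x'|-\eta$, this midpoint tends to infinity uniformly by (b). Since $\varphi$ vanishes at infinity, these $O(m_n)$ indices contribute $o(1)$. There are at most $2\eta a_n/h+1$ further indices, and each contributes at most $A\|\varphi\|_\infty/m_n$. This proves (7).

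*Step 2: $(\gamma_n)$ is tight.* By (b), both positions are tight at index $j(\eta/2)$. Since $j(\eta)-j(\eta/2)$ is of order $m_n$, it suffices to show that $Ne_N$ is tight, uniformly over compact sets of starting points.

Choose an interval $I_0$ on which $\varphi\ge2\kappa>0$. Then $\pi(I_0)>0$. By (c), there is $p>0$ such that, with probability tending to one, both chains lie in $I_0$ at $pN$ or more of the first $N$ indices. At such a visit with gap $e$, the expected decrease of the gap is at least

$$2\kappa\int_0^e(e-|e-2z|)\,dz=\kappa e^2 .$$

Let $v_l$ be the expected gap at the $l$-th such visit. Jensen's inequality gives $v_{l+1}\le v_l-\kappa v_l^2$, and hence $v_{l+1}\le1/(\kappa l)$. Markov's inequality and monotonicity of the gap give the required tightness.

*Step 3: restart.* Condition on the first $j(\eta)$ blocks. The later gradients are i.i.d., and both positions are tight. The recursion is odd away from zero, so we may multiply the second run by the current relative sign.

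Pass to a subsequence along which $\gamma_n$, this sign and the earlier path converge jointly in law, and call the limiting gap $\gamma$. Theorem 3.2 holds along every convergent sequence of initial data, so it applies conditionally. The later relative sign converges to the sign of a fold process with $\nu=0$, initial gap $\gamma$ and clock $\ell_t-\eta$, multiplied by the sign at the restart.

Fix $\eta'>0$. By Lemma B.2(2), from clock time $\eta'$ onward this process can be coupled with a copy of $\Theta^\infty$ independent of $W$. The coupling fails with probability at most

$$\mathbb E\big[(1+\gamma\eta')e^{-\gamma\eta'}\big].$$

By (7), this tends to zero as $\eta\downarrow0$, uniformly over the subsequences. The shift of the clock by $\eta$ vanishes too. Hence, for every $\eta'>0$, the relative sign converges jointly with $W^n$ to $\Theta^\infty(\ell_t)$ on the times where $\ell_t\ge2\eta'$. This proves part 2.

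For part 1, Lemma C.1 applied to each run gives convergence of both magnitudes as functions of the same $B$. The limiting magnitudes coincide once $\bar B\ge|x'|$, and reversals of $\Theta^\infty(\ell_t)$ occur only at zeros of $W$. The second run keeps its initial sign while $\bar B\le|x'|-\eta'$.

The remaining times, where $|x'|-\eta'\le\bar B\le|x'|+2\eta'$, shrink as $\eta'\downarrow0$ to a single instant at which both magnitudes vanish. They therefore do not affect convergence of the paths. ∎

## Appendix E: Proofs of the Corollaries

**Proof of Corollary 3.5.** (1) Condition on the past of $(W,W')$ at a time $t$ with $\ell_t>0$. The probability that no reversal occurs while the local time of $W$ grows by one more unit is

$$\exp\Big(-\int_{\ell_t}^{\ell_t+1}\frac{ds}s\Big)=\frac{\ell_t}{\ell_t+1}.$$

This event depends only on the future of the pair. But $\ell_t$ is not a function of $(W_t,W'_t)$: it is nondegenerate given $W_t$, and $\Theta^\infty(\ell_t)$ is a fair sign independent of $W$. So the pair is not Markov. Two-point motions of stochastic flows are Markov, because flows have independent increments.

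(2) By Theorem 3.4(2), the fraction converges in law to $\int_0^1\mathbf 1\{\Theta^\infty(s)=1\}\,ds$. Let $V$ be the fraction of $(0,1)$ on which $\Theta^\infty$ equals $\Theta^\infty(1)$. The last reversal before time $1$ occurs at a uniform time $U$. Scale invariance gives $V\overset{d}{=}1-UV'$, where $V'$ is a copy of $V$ independent of $U$.

This equation is a contraction in the Wasserstein distance, and the density $2v$ on $[0,1]$ solves it. The limiting fraction is $V$ or $1-V$ according to an independent fair sign, so it is uniform. ∎

**Proof of Corollary 3.6.** Here $\alpha a_n=\Delta$, so the dead zone rescales to $[-1,1]$. Brownian motion crosses a level immediately on reaching it, and no reversal occurs near $\tau$. For finite $c$ and $\nu$, Theorem 3.2 therefore gives $qq'\Rightarrow\Theta_\tau$. We apply Theorem 3.3 conditionally on $W$. The round-off claim is then (3).

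For $\nu=0$, the path exits without hitting zero with probability $x$, and then $\Theta_\tau=1$. Otherwise $L_\tau$ is exponential, by the strong Markov property, and has mean one, by Tanaka's formula. The claim follows from

$$\int_0^\infty(1-cs)e^{-cs}e^{-s}\,ds=\frac1{(1+c)^2}.$$

For $c=\infty$, use Theorem 3.4 with $x'=x$. The relative sign at exit is fair if $L_\tau>0$, and is $+1$ otherwise. ∎

**Proof of Corollary 3.7.** This choice of $n$ gives $\nu_n=1$, $c_n=0$ and $L_t=t$. The limit follows from Theorems 3.2 and 3.3.

By the Feynman–Kac formula, the limit equals $(e^{t\mathcal H}1)(0)$, where $\mathcal H=\frac12\nabla^2-|y|$ on $\mathbb R^3$. The function

$$\psi(y)=\mathrm{Ai}(2^{1/3}|y|-\omega)/|y|$$

is positive, bounded and square integrable, and it satisfies $\mathcal H\psi=-2^{-1/3}\omega\,\psi$. It is therefore the ground state.

The inequality $1\ge\psi/\|\psi\|_\infty$ gives the lower bound. For the upper bound with $t\ge2$, write $e^{t\mathcal H}=e^{\mathcal H}e^{(t-2)\mathcal H}e^{\mathcal H}$. The function $e^{\mathcal H}1$ decays exponentially and so lies in $L^2$. The middle factor has $L^2$ operator norm $\exp(-2^{-1/3}\omega(t-2))$. The remaining factor maps $L^2$ boundedly to bounded functions, because its kernel is dominated by the heat kernel. For $t\le2$ the bound is trivial. ∎
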